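\documentclass[aps,prb,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Asymptotically correct analysis of state-discretized trajectories from arbitrarily many thermodynamic states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The discrete transition-based reweighting analysis method (dTRAM) is asymptotically correct when a fixed set of thermodynamic states is sampled ever more extensively. We remove this restriction. Each thermodynamic state may have its own unknown transition matrix, may be chosen in response to earlier data, and may be simulated only once, for a bounded time and from any starting bin. We construct a histogram with signed integer weights whose mean is exactly proportional to the equilibrium distribution. It yields a closed-form free energy estimator with error $O(N^{-1/2})$ after $N$ transitions, uniformly in the number $K$ of thermodynamic states and without detailed balance. Under detailed balance, one linear correction attains the information bound whenever $K=o(N)$. In contrast, dTRAM can be inconsistent at every fixed trajectory length, and can lose the rate $N^{-1/2}$ once $K\gg N^{3/4}$. For positive transition matrices on $n$ bins, $2n-2$ transitions per trajectory suffice. This length is exactly optimal for such histograms, and with at most $n-2\log_2n-6$ transitions no estimator of any kind is consistent.
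\end{abstract}
\maketitle

\section{Introduction}

Free energy barriers make direct simulation of many molecular systems too slow. Umbrella sampling~\cite{TV}, metadynamics~\cite{LP} and related methods therefore simulate a family of biased systems, from which the unbiased equilibrium distribution has to be reconstructed.

The classical tools for this reconstruction are the weighted histogram analysis method (WHAM)~\cite{FS} and the multistate Bennett acceptance ratio (MBAR)~\cite{SC}. The error theory of such reweighting estimators now includes central limit theorems for correlated samples~\cite{EMUS,Li} and finite-sample bounds~\cite{Mic}. It requires the samples from each thermodynamic state to represent the equilibrium of that state, at least asymptotically.

Transition-based methods replace this requirement by a Markov model in each thermodynamic state. Wu and No\'e~\cite{WN} formulated the joint likelihood, and proved consistency and asymptotic normality of its maximizer for a fixed number of simulations of growing length. Wu, Mey, Rosta and No\'e~\cite{dTRAM} derived the dTRAM equations for this maximizer. They showed that the true distribution solves these equations in the limit where the transition frequencies in every thermodynamic state are exact. Related estimators and solvers include xTRAM~\cite{xTRAM}, DHAM and DHAMed~\cite{DHAM,DHAMed}, TRAM with undiscretized bias~\cite{TRAM}, and an interior-point method~\cite{TWN}. The correctness results that we know for this family all keep the number of thermodynamic states fixed.

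Metadynamics leads to a different limit. Every update of the bias creates a new thermodynamic state, so a longer run provides more states and no more data per state. Existing treatments use a slowly varying bias~\cite{Fort,ITRE} or the structure of particular dynamics~\cite{JLZ}. If the transition matrices are unrestricted, as in dTRAM, they are incidental parameters in the sense of Neyman and Scott~\cite{NS}. A known strategy for such problems is to look for moment equations that hold for all values of the incidental parameters~\cite{Bon,HW}. Whether any exist depends on the model.

Here one needs a statistic of a single trajectory of fixed length whose mean is proportional to the stationary distribution. Exact samplers for unknown chains~\cite{AGT,LW,PW} have unbounded running time. So do unbiased estimators based on signed corrections and couplings~\cite{GR,JOA}. The closest result is that of Crank and Fill~\cite{CF}: interruptible exact sampling of a passively observed chain on $n$ states is possible with $n$ independent copies of the chain, and impossible with fewer.

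In this paper we show that one copy is enough if negative weights are allowed. The resulting method, signed TRAM, is asymptotically correct for any number of adaptively chosen thermodynamic states. It is statistically optimal as soon as the mean trajectory length diverges, however slowly (Theorem~\ref{thm:main}). Maximum likelihood has neither property (Theorem~\ref{thm:ml}). We also determine the shortest usable trajectory length for positive transition matrices, asymptotically up to a factor of two (Theorem~\ref{thm:short}). The proofs are in the appendices.

\section{Signed TRAM}

\subsection{Simulation model}

There are $n\ge2$ bins with unknown probabilities $\pi_i>0$ and free energies $u_i=-\ln\pi_i+\mathrm{const}$. Free energy vectors are always normalized to sum to zero. For $k=1,\dots,K$ we observe a trajectory $x_0^{(k)},\dots,x_{L_k}^{(k)}$ of prescribed length $L_k$, together with bias factors $\gamma_i^{(k)}$. We put $N=\sum_kL_k$ and
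\begin{equation}
\pi_i^{(k)}=f^{(k)}\gamma_i^{(k)}\pi_i,\qquad
f^{(k)}=\Big(\sum_j\gamma_j^{(k)}\pi_j\Big)^{-1}.\label{eq:rew}
\end{equation}
Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be $\sigma$-fields such that $\mathcal F_k$ determines the first $k-1$ trajectories, the bias $\gamma^{(k)}$, the starting bin $x_0^{(k)}$, and a transition matrix $P^{(k)}$ with stationary distribution $\pi^{(k)}$. Given $\mathcal F_k$, trajectory $k$ is a Markov chain with matrix $P^{(k)}$. These matrices are not observed, and no other relation between them is assumed. For example, the trajectories may be consecutive pieces of one run with a history-dependent bias.

Fix an integer $\ell\ge n-1$ and a number $0<\kappa<1$. We use two conditions, each imposed for all $k$.
\begin{itemize}
\item[(A)] The bias satisfies $\kappa\le\gamma_i^{(k)}\le1$. From every starting bin, the chain $P^{(k)}$ visits all bins within $\ell$ steps with probability at least $\kappa$.
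\item[(B)] The matrix $P^{(k)}$ satisfies detailed balance, and its eigenvalues are at least $-1+\kappa$.
\end{itemize}
The number $\kappa$ may be small, so (A) does not require a typical trajectory to visit all bins or to equilibrate. If all transition probabilities are bounded away from zero, one can take $\ell=n-1$. For any finite family of irreducible reversible matrices one can take $\ell=2n-3$, by walking around a spanning tree.

We write $|\cdot|$ for the Euclidean norm and $\|Z\|_q=(\E|Z|^q)^{1/q}$ for $q\ge2$. Positive constants $c,C$ depend only on $n,\ell,\kappa,q$. The vector of ones is $\one$, the unit vectors are $e_i$, and a superscript $+$ denotes the pseudoinverse. Products, quotients and exponentials of vectors are taken entrywise.

\subsection{Signed histograms}

Consider one trajectory $x_0,\dots,x_L$ and an integer $b$ with $n-1\le b\le L/2$. Put $M=L-2b+1$. If the trajectory misses a bin, set $H=0$. Otherwise list the bins as $v_1,\dots,v_n$ in order of first appearance, and let $\sigma$ be the time at which $v_n$ first appears.

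For $r<n$, a \emph{loop at $v_r$} is the piece of trajectory between two consecutive visits to $v_r$ that both precede the first visit to $v_{r+1}$. Writing $|\omega|$ for the number of steps in a loop, define
\begin{equation}
\Phi(s)=\prod_{r=1}^{n-1}\Big[1+\sum_{\text{loops $\omega$ at $v_r$}}\big(1-s^{|\omega|}\big)\Big]=\sum_d\phi_ds^d.\label{eq:Phi}
\end{equation}
This polynomial has degree at most $\sigma$, and $\Phi(1)=1$. For $t\ge\sigma$, let $\rho(t)$ be the time of the last visit to $v_n$ at or before $t$. The weights and the \emph{signed histogram} are
\begin{equation}
w_t=1_{\{\rho(t)<\sigma+M\}}\sum_{\sigma-b\,\le\,d\,\le\,b-t+\rho(t)}\phi_d,
\qquad
H_i=\sum_{t=\sigma}^{L}w_t1_{\{x_t=i\}}.\label{eq:H}
\end{equation}

\begin{lemma}\label{lem:exact}
Let the trajectory be generated from any starting bin by any irreducible matrix $P$, with stationary distribution $\mu$. Let $P_{-j}$ denote $P$ without row and column $j$. Then
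\begin{equation}
\E H=\alpha\mu\quad\text{for a scalar}\quad
\alpha\ge M\,\Prob(\sigma\le b)\,\min_j\det(I-P_{-j}),\label{eq:exact}
\end{equation}
and each of these determinants is positive.
\end{lemma}

The proof is in Appendix A.1. When $b$ is large, the sum over $d$ usually includes every coefficient of $\Phi$. In that case $H$ is an ordinary histogram of a slightly trimmed trajectory. Other weights occur only when the trajectory is slow to reach a bin, and they cancel the bias of the trimmed histogram exactly. A nonnegative statistic with the property (\ref{eq:exact}) would give an interruptible exact sampler of the kind excluded in Ref.~\onlinecite{CF}.

\subsection{Estimators, asymptotic correctness and optimality}

Suppose $L_k\ge2\ell$. Set aside the first $m_k=\min(\lfloor\sqrt{L_k}\rfloor,L_k-2\ell)$ steps of trajectory $k$ as a pilot. Let $H^{(k)}$ be the signed histogram of the remaining $L_k'=L_k-m_k$ steps, computed with $b=\max(\ell,\lfloor(L_k')^{1/4}\rfloor)$. Our first estimator is
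\begin{equation}
Y_i=\sum_{k=1}^K\frac{H_i^{(k)}}{\gamma_i^{(k)}},\qquad
\hat\pi_i\propto\max(Y_i,1),\qquad
\hat u_i=-\ln\hat\pi_i+\mathrm{const}.\label{eq:first}
\end{equation}

Under (B) we improve it by a one-step correction, a standard device of asymptotic statistics~\cite{vdV}. Let $\mathcal R$ be the compact set of transition matrices allowed by (A) and (B). For $P\in\mathcal R$ with stationary distribution $\mu$, put
\begin{equation}
J(P)=\diag(\mu)(I-P)(I+P)^{-1}.
\end{equation}
Choose $\hat P^{(k)}\in\mathcal R$ measurably so that its flux matrix $(\mu_ip_{ij})$ is closest to $(c_{ij}/m_k)$, where $c_{ij}$ are the transition counts of the pilot. If $m_k=0$, take a fixed element of $\mathcal R$. With $\hat J_k=J(\hat P^{(k)})$, and with $\hat\pi^{(k)}$ obtained from $\hat\pi$ by Eq.~(\ref{eq:rew}), define
\begin{equation}
\tilde u=\hat u-\hat{\mathcal I}^{+}\sum_k\hat J_k\frac{H^{(k)}}{\hat\pi^{(k)}},
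\qquad
\hat{\mathcal I}=\sum_kL_k'\hat J_k.\label{eq:second}
\end{equation}
Its error is described by the matrices $J_k=J(P^{(k)})$, through
\begin{equation}
\mathcal I=\sum_kL_kJ_k,\qquad S=\sum_kS_k,\qquad
S_k=\big(I+P^{(k)\top}\big)^{-1}\sum_{t=1}^{L_k}\Big(e_{x_t^{(k)}}-P^{(k)\top}e_{x_{t-1}^{(k)}}\Big).\label{eq:score}
\end{equation}

\begin{theorem}\label{thm:main}
Assume (A), and let $L_k\ge2\ell$ for all $k$.

(a) For every $K$ and every $q\ge2$,
\begin{equation}
\|\hat u-u\|_q\le CN^{-1/2}.
\end{equation}
If trajectories are added indefinitely, then $\hat u\to u$ almost surely.

(b) If (B) also holds, then $\|\tilde u-u\|_q\le CN^{-1/2}$ and
\begin{equation}
\|\tilde u-u+\mathcal I^+S\|_q\le CN^{-1/2}(K/N)^{1/4}.\label{eq:expansion}
\end{equation}
Consider any sequence of experiments in which $K/N\to0$ and $\mathcal I/N$ converges in probability to a nonrandom matrix $\mathcal J$. Then $\sqrt N(\tilde u-u)$ converges to $\mathcal N(0,\mathcal J^+)$ in distribution and with all moments.

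(c) This covariance is optimal. Suppose that the biases and matrices in such a sequence are nonrandom. For every $a\perp\one$ and every sequence of estimators $T$,
\begin{equation}
\liminf\ \sup\ N\,\E\,(T-a^\top u)^2\ge a^\top\mathcal J^+a.
\end{equation}
The supremum is over reversible models with the same biases and the same rule for the starting bins, whose $\pi$ and $P^{(k)}$ lie within $N^{-1/4}$ of the given ones.
\end{theorem}

The proof is in Appendices A.2--A.5. Part (a) also holds when the bias varies inside the bins, in the local equilibrium model of Ref.~\onlinecite{TRAM}; see Appendix A.3.

\subsection{Relation to WHAM}

For independent sampling, $P=\one\mu^\top$ and $J(P)=\diag(\mu)-\mu\mu^\top$. The estimating equation $\sum_kJ_k(H^{(k)}/\pi^{(k)})=0$ behind Eq.~(\ref{eq:second}) then becomes
\begin{equation}
\sum_kH_i^{(k)}=\sum_k\pi_i^{(k)}\sum_jH_j^{(k)}.
\end{equation}
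This is the WHAM equation with signed counts. In general, the signed counts remove the effect of the starting bins, and the matrices $J_k$ account for time correlation.

\section{Results}

\subsection{Illustrative example}

Take two bins, no bias, and $K$ independent trajectories of two steps, each starting in bin 1. With $b=1$, Eq.~(\ref{eq:H}) gives
\[
H(121)=(1,1),\quad H(122)=(0,1),\quad H(112)=(0,-1),\quad H(111)=(0,0).
\]
Hence $\E H=p_{12}\,(p_{21},p_{12})$, which is proportional to the stationary distribution. If $K_{1ij}$ counts the trajectories $1,i,j$, then for large $K$
\begin{equation}
\frac{\hat\pi_2}{\hat\pi_1}=\frac{K_{121}+K_{122}-K_{112}}{K_{121}}.\label{eq:toy}
\end{equation}

Now apply dTRAM with one thermodynamic state per trajectory. It maximizes $\sum_{k,i,j}c_{ij}^{(k)}\ln p_{ij}^{(k)}$ over $\pi$ and over matrices $P^{(k)}$ in detailed balance with $\pi^{(k)}$. After maximizing over the matrices, the objective is concave in $\eta=\ln(\pi_2/\pi_1)$, because each term is concave in $(\ln p_{12},\ln p_{21})$. For $\eta\ge\ln2$ it equals $K_{122}\ln(1-e^{-\eta})-K_{121}\eta$ plus a constant. If $K_{122}>K_{121}>0$, the dTRAM ratio is therefore $(K_{121}+K_{122})/K_{121}$. This is Eq.~(\ref{eq:toy}) without its negative term.

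If the trajectories are generated by a common positive matrix with $p_{21}<1/2$, the dTRAM ratio tends to $1/p_{21}$, whereas the true ratio is $p_{12}/p_{21}$. The limiting free energy error, $\ln(1/p_{12})$, can be arbitrarily large.

\subsection{Maximum likelihood with many thermodynamic states}

No fixed trajectory length removes the error of dTRAM, even when the chains mix within a few steps.

\begin{theorem}\label{thm:ml}
Let $\pi=(1/2,1/2)$ and $L\ge2$. For arbitrary numbers $0\le\epsilon_k\le10^{-3}L^{-4}$, put
\[
\gamma^{(k)}=(1,e^{-\epsilon_k}),\qquad p_{12}^{(k)}=e^{-\epsilon_k}/4,\qquad p_{21}^{(k)}=1/4.
\]
In each thermodynamic state, run one independent trajectory of $L$ steps from bin 1. With probability at least $1-CL^3/K$, every maximizer $\pi^{\rm ML}$ of the dTRAM likelihood satisfies
\begin{equation}
\ln\big(\pi_2^{\rm ML}/\pi_1^{\rm ML}\big)\ge\frac1{16L^2}.
\end{equation}
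\end{theorem}

The proof is in Appendix B. These models satisfy (A) and (B) with $\ell=1$ and $\kappa=1/5$. For fixed $L$, dTRAM is inconsistent. If $L\to\infty$ and $K/L^3\to\infty$, that is, if $N^{3/4}\ll K\ll N$, its error multiplied by $\sqrt N$ diverges. In the same regime $\tilde u$ attains the optimal variance.

\subsection{The shortest usable trajectories}

For positive transition matrices, Theorem~\ref{thm:main} needs $2n-2$ steps per trajectory. A length of order $n$ is necessary, even if every bin can be reached in one step and the samples are almost independent.

\begin{theorem}\label{thm:short}
Consider trajectories of $L\ge1$ steps starting in bin 1.

(a) Suppose a statistic $H$ satisfies $\E_PH=\alpha(P)\mu(P)$ for all positive transition matrices $P$, where $\mu(P)$ is the stationary distribution and $\alpha\not\equiv0$. Then $L\ge2n-2$.

(b) Suppose $L+2\lceil\log_2(L+1)\rceil+4\le n$, which holds if $L\le n-2\log_2n-6$. Let $\mathcal U$ be any neighborhood of a positive transition matrix in detailed balance with $\pi$. For every $\pi'$ sufficiently close to $\pi$, there are two finitely supported distributions on $\mathcal U$ that give the same law of the trajectory. The first is supported on matrices in detailed balance with $\pi$, and the second on matrices in detailed balance with $\pi'$.
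\end{theorem}

The proof is in Appendix C. In part (b), take $\gamma^{(k)}=\one$ and draw the $P^{(k)}$ independently from either distribution. The data then have the same law under $\pi$ and $\pi'$, for every $K$. An estimator that is consistent for every deterministic sequence of such matrices would also be consistent for these random sequences, by dominated convergence. Hence no such estimator exists.

\section{Conclusions}

Equilibrium probabilities can be recovered at the rate $N^{-1/2}$ even when no thermodynamic state is sampled well enough to estimate its transition matrix. This extends the asymptotic correctness established for dTRAM to arbitrarily many adaptively chosen states. The extension requires a change of estimator, and it costs no asymptotic efficiency when the mean trajectory length diverges.

The results have limits. The number of bins is fixed, and the constants may grow exponentially with it. The binned dynamics must be Markovian and irreducible in each thermodynamic state; for a fixed number of long simulations, Ref.~\onlinecite{WN} allows non-Markovian dynamics and simulations confined to subsets of the bins. When many short trajectories are known to share a transition matrix, dTRAM can pool them and needs no minimum length. The threshold for consistent estimation is located only between $n-O(\log n)$ and $2n-2$. We have not tested the estimators on molecular data.

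\section*{Appendix A: Signed TRAM: derivation and proofs}

\subsection*{A.1 Mean of the signed histogram}

We prove Lemma~\ref{lem:exact}. Continue the chain for all time, and define $w_t$ by Eq.~(\ref{eq:H}) for every $t\ge\sigma$. If $w_t\ne0$, then $\sigma-b\le b-t+\rho(t)$ and $\rho(t)\le\sigma+M-1$. It follows that $t\le2b+M-1=L$. We may therefore sum over all $t\ge\sigma$ in the definition of $H$. This also covers the case $\sigma>L$.

Fix an order of appearance $v=(v_1,\dots,v_n)$ and write $*=v_n$. For $r<n$, consider paths of positive length that start at $v_r$ and whose interior lies in $\{v_1,\dots,v_{r-1}\}$. Weight each path by its probability times $z^{\rm length}$. Let $F_r(z)$ be the total weight of those ending at $v_r$, and $T_r(z)$ the total weight of those ending at $v_{r+1}$.

Between the first visits to $v_r$ and $v_{r+1}$, the trajectory consists of some number $g\ge0$ of loops followed by one path counted by $T_r$. Let $\E[\,\cdot\,;v]$ denote expectation restricted to the order $v$. As formal power series,
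\begin{align}
\E\big[y^\sigma\Phi(z/y);v\big]
&=\prod_{r<n}T_r(y)\sum_{g\ge0}\Big[(g+1)F_r(y)^g-gF_r(y)^{g-1}F_r(z)\Big]\nonumber\\
&=\prod_{r<n}T_r(y)\frac{1-F_r(z)}{(1-F_r(y))^2}
=\frac{W(y)}{\Delta(y)}\,\Delta(z),\label{eq:gf}
\end{align}
where $W(y)=\E[y^\sigma;v]$ and $\Delta(z)=\prod_{r<n}(1-F_r(z))$.

Let $\Delta_r(z)$ be the principal minor of $I-zP$ on $\{v_1,\dots,v_r\}$, with $\Delta_0=1$. The $(v_r,v_r)$ entry of the inverse of that submatrix is $1/(1-F_r)$. Cramer's rule gives $1-F_r=\Delta_r/\Delta_{r-1}$, so
\begin{equation}
\Delta(z)=\det(I-zP_{-*}).
\end{equation}
This factorization is classical, and underlies loop-erased walks and combinatorial determinant algorithms~\cite{LL,MV}. Irreducibility gives $F_r(1)<1$ for any ordering of the bins. All determinants in Eq.~(\ref{eq:exact}) are therefore positive.

For the chain started at $*$, put
\[
V_i(z)=\sum_{a\ge0}z^a\,\Prob_*(x_a=i,\ x_1,\dots,x_a\ne*).
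\]
Then $V_*=1$, and $V_i(z)=z\sum_{j\ne*}p_{*j}[(I-zP_{-*})^{-1}]_{ji}$ for $i\ne*$. By Cramer's rule, $\Delta(z)V_i(z)$ is a polynomial of degree at most $n-1\le b$. The excursion formula for the stationary distribution~\cite{Norris} states that $V_i(1)=\mu_i/\mu_*$.

Classify the times $t$ by $j=\rho(t)-\sigma$ and $a=t-\rho(t)$. The restrictions in Eq.~(\ref{eq:H}) become $j<M$, $\sigma-d\le b$ and $d+a\le b$. Let $[y^{\le b}]$ denote the sum of the coefficients of $y^0,\dots,y^b$, and put $m_*=\sum_{j=0}^{M-1}(P^j)_{**}$. The strong Markov property at $\sigma$ and $\sigma+j$, together with Eq.~(\ref{eq:gf}), gives
\begin{equation}
\E[H_i;v]=m_*\Big([y^{\le b}]\frac{W(y)}{\Delta(y)}\Big)\Big([z^{\le b}]\Delta(z)V_i(z)\Big)
=\mu_i\,\frac{m_*}{\mu_*}\,\Delta(1)\,[y^{\le b}]\frac{W(y)}{\Delta(y)}.
\end{equation}
The second equality holds because truncation in $z$ removes nothing from a polynomial of degree at most $b$. The factor multiplying $\mu_i$ does not depend on $i$.

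The series $1/\Delta(y)$ has nonnegative coefficients and constant term one. The last factor is thus at least $\Prob(\sigma\le b;v)$. The expected number of visits to $*$ in $M$ frames is largest when the chain starts at $*$, and it equals $M\mu_*$ in equilibrium. Hence $m_*\ge M\mu_*$. Summing over $v$ proves the lemma.\qed

\subsection*{A.2 Single thermodynamic state}

We use the following consequence of the Burkholder and Minkowski inequalities~\cite{HH}. For martingale differences $Z_k$ and $q\ge2$,
\begin{equation}
\Big\|\sum_kZ_k\Big\|_q^2\le C\sum_k\|Z_k\|_q^2.\label{eq:burk}
\end{equation}

\begin{lemma}\label{lem:mom}
Let $P$ satisfy the covering condition in (A), with stationary distribution $\mu$. For a trajectory of $L\ge1$ steps from any bin, let $c_{ij}$ be the transition counts and $H_i^0=\sum_jc_{ij}$ the ordinary histogram. Then $\mu_i\ge c$ and
\begin{equation}
\|H^0-L\mu\|_q\le C\sqrt L,\qquad \|c_{ij}-L\mu_ip_{ij}\|_q\le C\sqrt L.\label{eq:erg}
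\end{equation}
If $L\ge2\ell$ and $b=\max(\ell,\lfloor L^{1/4}\rfloor)$, then also
\begin{equation}
\alpha\ge cL,\qquad\|H-H^0\|_q\le CL^{1/4},\qquad
\Big\|\Big(\sum_tw_t^2\Big)^{1/2}\Big\|_q\le C\sqrt L.\label{eq:close}
\end{equation}
\end{lemma}

\begin{proof}
The matrices in question form a compact set of irreducible matrices. Thus $\mu_i$ and $\det(I-P_{-j})$ are bounded below, and $(I-P+\one\mu^\top)^{-1}$ is bounded. The vector $\varphi=(I-P+\one\mu^\top)^{-1}e_i$ satisfies $\varphi-P\varphi=e_i-\mu_i\one$. Consequently
\[
H_i^0-L\mu_i=\sum_{t=1}^L\big[\varphi_{x_t}-(P\varphi)_{x_{t-1}}\big]+\varphi_{x_0}-\varphi_{x_L}.
\]
Both this sum and $c_{ij}-H_i^0p_{ij}$ are martingales with bounded increments, so Eq.~(\ref{eq:burk}) gives Eq.~(\ref{eq:erg}).

The choice of $b$ gives $n-1\le b\le L/2$, $M\ge cL$ and $\Prob(\sigma\le b)\ge\kappa$. Lemma~\ref{lem:exact} then yields $\alpha\ge cL$.

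Let $\mathcal G$ be the event that every $\lfloor b/2\rfloor+1$ consecutive frames contain all bins. Dividing each such window into blocks of $\ell$ steps shows that $\Prob(\mathcal G^c)\le CLe^{-cb}$. On $\mathcal G$, both $\sigma$ and $t-\rho(t)$ are at most $b/2$. The sum over $d$ in Eq.~(\ref{eq:H}) then equals $\Phi(1)=1$. All weights are 0 or 1, and at least $M$ of them are 1, so $|H-H^0|\le2b+1$. On every trajectory, Eq.~(\ref{eq:Phi}) gives
\begin{equation}
|w_t|\le\sum_d|\phi_d|\le(2L+1)^{n-1}.\label{eq:crude}
\end{equation}
Since $\Prob(\mathcal G^c)$ decreases faster than any power of $L$, the contribution of $\mathcal G^c$ to either norm in Eq.~(\ref{eq:close}) is bounded.
\end{proof}

\subsection*{A.3 Multiple simulations: asymptotic correctness}

We prove Theorem~\ref{thm:main}(a). Let $\mathcal F_k'$ be generated by $\mathcal F_k$ and the $k$th pilot. Apply Lemmas~\ref{lem:exact} and~\ref{lem:mom} conditionally on $\mathcal F_k'$. Since $L_k'\ge L_k/2$,
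\begin{equation}
\E[H^{(k)}\mid\mathcal F_k']=\alpha_k\pi^{(k)},\qquad\alpha_k\ge cL_k,\qquad
\|H^{(k)}-L_k'\pi^{(k)}\|_q\le C\sqrt{L_k}.\label{eq:cond}
\end{equation}
Conditional expectation contracts the norm, so also $\|H^{(k)}-\alpha_k\pi^{(k)}\|_q\le C\sqrt{L_k}$. By Eq.~(\ref{eq:rew}),
\[
Y=\Lambda\pi+D,\qquad \Lambda=\sum_k\alpha_kf^{(k)},\qquad
D=\sum_k\frac{H^{(k)}-\alpha_k\pi^{(k)}}{\gamma^{(k)}}.
\]
The summands of $D$ are martingale differences, and Eq.~(\ref{eq:burk}) gives $\|D\|_q\le C\sqrt N$. Since $f^{(k)}\ge1$ and $\pi_i\ge\kappa\pi_i^{(k)}\ge c$, there is a constant $c_0>0$ with $\Lambda\pi_i\ge c_0N$ for all $i$.

By Eq.~(\ref{eq:crude}), $1/\hat\pi_i$ and $|\hat u|$ are always bounded by $C$ times a fixed power of $N$. We may therefore assume $N\ge2/c_0$. Let $\mathcal E$ be the event $|D|\le c_0N/2$. On $\mathcal E$ we have $Y_i\ge1$ and
\begin{equation}
\hat u_i-u_i=-\ln\Big(1+\frac{D_i}{\Lambda\pi_i}\Big)+\mathrm{const},
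\qquad\text{so}\qquad|\hat u-u|\le C|D|/N.\label{eq:onE}
\end{equation}
The bound on $\|D\|_q$ holds for every $q$, so $\Prob(\mathcal E^c)$ decreases faster than any power of $N$. This proves $\|\hat u-u\|_q\le CN^{-1/2}$. Almost sure convergence follows from the case $q=4$, the inequality $N\ge K$, and the Borel--Cantelli lemma.\qed

\emph{Bias that varies inside the bins.} In the model of Ref.~\onlinecite{TRAM}, each frame carries a configuration $\xi_t$. Given $\mathcal F_k$ and the bin sequence, these configurations are independent, and each follows the biased equilibrium distribution restricted to its bin. Suppose the bias factor satisfies $\kappa\le\gamma^{(k)}(\xi)\le1$. Let $\gamma_i^{(k)}$ be its unknown average over bin $i$ in the unbiased ensemble. Then Eq.~(\ref{eq:rew}) holds, and $1/\gamma^{(k)}(\xi_t)$ has conditional mean $1/\gamma^{(k)}_{x_t}$.

Replace $H_i^{(k)}/\gamma_i^{(k)}$ in Eq.~(\ref{eq:first}) by $\sum_tw_t1_{\{x_t=i\}}/\gamma^{(k)}(\xi_t)$. This adds one martingale difference per trajectory to $D$. Its norm is at most $C\sqrt{L_k}$, by Eq.~(\ref{eq:burk}) applied given the bin sequence, followed by Eq.~(\ref{eq:close}). The rest of the proof is unchanged.

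\subsection*{A.4 Asymptotic normality}

We prove Theorem~\ref{thm:main}(b). For $P\in\mathcal R$, the matrix $J(P)$ is symmetric and positive semidefinite, with kernel spanned by $\one$. By compactness, its other eigenvalues lie in $[c,C]$. Thus $|\mathcal I^+|$ and $|\hat{\mathcal I}^+|$ are at most $C/N$.

On $\mathcal R$, $J$ is a Lipschitz function of the flux matrix. The flux of $\hat P^{(k)}$ is at most twice as far from the true flux as the empirical flux is. Equation~(\ref{eq:erg}) for the pilot therefore gives
\begin{equation}
\|\hat J_k-J_k\|_q\le CL_k^{-1/4},\qquad
\|\hat{\mathcal I}-\mathcal I\|_q\le C\sum_kL_k^{3/4}\le CK^{1/4}N^{3/4}.\label{eq:pilot}
\end{equation}
If $m_k<\lfloor\sqrt{L_k}\rfloor$, then $L_k$ is bounded and the first estimate is immediate.

For a positive probability vector $\nu$, define $\nu^{(k)}$ by Eq.~(\ref{eq:rew}) and put $U(\nu)=\sum_k\hat J_k(H^{(k)}/\nu^{(k)})$. Write $H^{(k)}/\pi^{(k)}=L_k'\one+\zeta_k$, so that $\|\zeta_k\|_q\le C\sqrt{L_k}$ by Eq.~(\ref{eq:cond}).

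\emph{Step 1: the value at $\pi$.} The matrix $\hat J_k$ is $\mathcal F_k'$-measurable and annihilates $\one$. By Eq.~(\ref{eq:cond}), the $k$th term of $U(\pi)$ has conditional mean exactly zero given $\mathcal F_k$. The same is true of $S_k$. Let $H^{0,k}$ be the ordinary histogram after the pilot. Then
\[
\hat J_k\frac{H^{(k)}}{\pi^{(k)}}-S_k
=(\hat J_k-J_k)\zeta_k+J_k\frac{H^{(k)}-H^{0,k}}{\pi^{(k)}}+\Big(J_k\frac{H^{0,k}}{\pi^{(k)}}-S_k\Big).
\]
The first two terms have norm at most $CL_k^{1/4}$, by H\"older's inequality and Eqs.~(\ref{eq:pilot}) and~(\ref{eq:close}). Detailed balance gives
\[
J(P)\diag(\mu)^{-1}=(I+P^\top)^{-1}(I-P^\top).
\]
Hence the third term is minus the pilot part of $S_k$, up to bounded endpoint terms. Its norm is at most $C(1+\sqrt{m_k})\le CL_k^{1/4}$. Equation~(\ref{eq:burk}) now gives
\begin{equation}
\|U(\pi)-S\|_q\le C\Big(\sum_k\sqrt{L_k}\Big)^{1/2}\le C(KN)^{1/4}.\label{eq:US}
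\end{equation}

\emph{Step 2: linearization.} Put $\delta=\hat u-u$. Then $\pi^{(k)}/\hat\pi^{(k)}=\exp(\delta-\bar\delta_k\one)$ for a scalar with $|\bar\delta_k|\le|\delta|$. On the event $\mathcal E$, $\delta$ is bounded by Eq.~(\ref{eq:onE}). Expanding the exponential and using $\hat J_k\one=0$, we obtain on this event
\[
U(\hat\pi)=U(\pi)+\hat{\mathcal I}\delta+R,\qquad
|R|\le CN|\delta|^2+C|\delta|\sum_k|\zeta_k|.
\]
On $\mathcal E^c$, the remainder $R$ is bounded by $C$ times a fixed power of $N$. Part (a) and $\sum_k\sqrt{L_k}\le\sqrt{KN}$ give $\|R\|_q\le C\sqrt K\le C(KN)^{1/4}$. Since $\delta\perp\one$,
\[
\tilde u-u+\mathcal I^+S=-\hat{\mathcal I}^+\big(U(\pi)-S+R\big)+\hat{\mathcal I}^+(\hat{\mathcal I}-\mathcal I)\,\mathcal I^+S.
\]
The vector $S$ is a sum of $N$ bounded martingale differences, so $\|S\|_q\le C\sqrt N$. Equations~(\ref{eq:pilot}) and~(\ref{eq:US}), with H\"older's inequality, prove Eq.~(\ref{eq:expansion}). They also give $\|\tilde u-u\|_q\le CN^{-1/2}$, because $K\le N$.

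\emph{Step 3: the limit law.} Fix $h\in\mathbb R^n$. In trajectory $k$, write $P=P^{(k)}$, $\mu=\pi^{(k)}$ and $g=(I+P)^{-1}h$. A transition $i\to j$ contributes $g_j-(Pg)_i$ to $h^\top S$. Its conditional variance, averaged over $i$ with weights $\mu_i$, is
\begin{equation}
g^\top\diag(\mu)(I-P^2)g=h^\top J_kh.\label{eq:var}
\end{equation}
By Eq.~(\ref{eq:erg}), the sum of all conditional variances differs from $h^\top\mathcal Ih$ by $O(\sqrt{KN})=o(N)$ in $L^1$. The increments are bounded, so the martingale central limit theorem~\cite{HH} gives $S/\sqrt N\Rightarrow\mathcal N(0,\mathcal J)$. Also $N\mathcal I^+\to\mathcal J^+$ in probability. The limit law follows from Eq.~(\ref{eq:expansion}). Moments converge because $\sqrt N(\tilde u-u)$ is bounded in every $L^q$.\qed

\subsection*{A.5 Optimality}

We prove Theorem~\ref{thm:main}(c), using the familiar perturbation of a reversible chain through its symmetric flux~\cite{GW}. Let $a\ne0$, $h=\mathcal J^+a$ and $V=a^\top h=h^\top\mathcal Jh$. With $g^{(k)}=(I+P^{(k)})^{-1}h$, define
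\[
\pi_i(\theta)\propto\pi_i(1+\theta h_i),\qquad
p_{ij}^{(k)}(\theta)=p_{ij}^{(k)}\,\frac{1+\theta(g_i^{(k)}+g_j^{(k)})}{1+\theta h_i}.
\]
The rows sum to one, and detailed balance holds with the reweighted $\pi(\theta)$. Restrict to $|\theta|\le c_1N^{-1/4}$ with a small fixed $c_1>0$. For large $N$, these models lie in the stated neighborhood and satisfy (A) with $\kappa/2$.

At $\theta=0$, the score of a transition $i\to j$ is $g_j^{(k)}-(P^{(k)}g^{(k)})_i$. Transition scores and stationary distributions change by $O(\theta)$, uniformly in $k$. By Eqs.~(\ref{eq:erg}) and~(\ref{eq:var}), the Fisher information of the whole experiment is $I_N(\theta)=N(V+o(1))$, uniformly on the interval. The derivative of $\psi(\theta)=a^\top u(\theta)$ is $-V+o(1)$.

Rescale a fixed smooth prior density that vanishes at its endpoints and has finite Fisher information, to obtain a prior $\lambda$ on this interval. Its information is $I(\lambda)=O(\sqrt N)$. The van Trees inequality~\cite{GL} gives
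\[
\int\E_\theta\big(T-\psi(\theta)\big)^2\lambda\,d\theta
\ge\frac{\big(\int\psi'\lambda\,d\theta\big)^2}{\int I_N\lambda\,d\theta+I(\lambda)}
=\frac{V+o(1)}N.
\]
The supremum over $\theta$ is at least this average.\qed

\section*{Appendix B: The error of dTRAM}

We prove Theorem~\ref{thm:ml}. For one trajectory, let $\psi(\eta)$ be the maximum of $\sum c_{ij}\ln p_{ij}$ subject to $p_{12}=e^\eta p_{21}$. With $\eta=\ln(\pi_2/\pi_1)$, dTRAM maximizes $\sum_k\psi_k(\eta-\epsilon_k)$. Any change of $\eta$ can be accommodated by decreasing one of $p_{12}$ and $p_{21}$. It follows that $\psi$ is Lipschitz with constant $L$.

Let $s=c_{12}+c_{21}$. For $s<L$ put
\[
g=\frac{c_{22}\,s}{L-s}-c_{21},\qquad R=\frac{sL}{L-s},
\]
and for $s=L$ put $g=-c_{21}$ and $R=0$. Then $|g|\le L$ and $0\le R\le L^2$. We claim that
\begin{equation}
\psi(\eta)-\psi(0)\le g\eta\quad(\eta\in\mathbb R),\qquad
\psi(\eta)-\psi(0)\ge g\eta-\tfrac12R\eta^2\quad(\eta\ge0).\label{eq:sandwich}
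\end{equation}
Suppose $0<s<L$. The log-likelihood is concave in $(\ln p_{12},\ln p_{21})$, with gradient $(g,-g)$ at $p_{12}=p_{21}=s/L$. This gives the upper bound. For the lower bound, take $p_{12}=s/L$ and $p_{21}=e^{-\eta}s/L$. The second derivative in $\eta$ is $-c_{22}p_{21}/(1-p_{21})^2\ge-R$. If $s=0$, then $\psi=g=R=0$. If $s=L$, the log-likelihood is $L\ln p_{12}+g\eta$, and both bounds are immediate.

First let $\epsilon_k=0$. Then $s$ is binomial with parameters $L$ and $1/4$, and $c_{21}=\lfloor s/2\rfloor$. Given $s$, the numbers of holding steps in the $s+1$ sojourns are exchangeable. Thus $\E[c_{22}\mid s]=(L-s)\lceil s/2\rceil/(s+1)$, and
\[
2\,\E[g\mid s]\ge\frac{1_{\{s\text{ even}\}}}{s+1}-(-1)^s-L\,1_{\{s=L\}},
\]
with equality for $s<L$. Averaging over $s$ gives
\[
2\,\E g\ge\frac{2-2^{-L}}{L+1}-2^{-L}-L4^{-L}\ge\frac5{8(L+1)},
\]
because $(L+2)2^{-L}+L(L+1)4^{-L}\le11/8$ for $L\ge2$. The identity $\binom Ls\frac{s}{L-s+1}=\binom L{s-1}$ gives $\E R\le2L\,\E[s/(L-s+1)]\le2L/3$.

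For $s<L$ we have $2g=c_{12}-c_{21}+(c_{22}-c_{11})s/(L-s)$. On $\{s\le L/2\}$ it follows that $2|g|\le2+|H_2^0-H_1^0|$ and $R\le L$. Hoeffding's inequality gives $\Prob(s>L/2)\le e^{-L/8}$. With Eq.~(\ref{eq:erg}), we obtain $\E g^2\le CL$ and $\E R^2\le CL^2$.

Now let $0\le\epsilon_k\le\epsilon:=10^{-3}L^{-4}$. The law of one trajectory changes by at most $L\epsilon$ in total variation. The second moment bounds persist, and $\E g_k\ge0.3/(L+1)$ and $\E R_k\le0.7L$. By Chebyshev's inequality, with probability at least $1-CL^3/K$,
\[
G:=\sum_kg_k\ge\frac K{4(L+1)},\qquad\sum_kR_k\le KL.
\]
On this event, compare a maximizer $\hat\eta$ with $\eta=G/(KL)$. Equation~(\ref{eq:sandwich}) and the Lipschitz bound give $G\hat\eta\ge G^2/(2KL)-2KL\epsilon$. Therefore
\[
\hat\eta\ge\frac1{8L(L+1)}-8L(L+1)\epsilon\ge\Big(\frac1{12}-0.012\Big)\frac1{L^2}\ge\frac1{16L^2},
\]
as claimed.\qed

\section*{Appendix C: Lower bounds on the trajectory length}

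\subsection*{C.1 Histograms with exact mean}

We prove Theorem~\ref{thm:short}(a). The divisibility step follows Crank and Fill~\cite{CF}. Each $h_i=\E_PH_i$ is a polynomial of degree at most $L$ in the off-diagonal entries of $P$. By the Markov chain tree theorem, $\mu_i$ is proportional to $\tau_i$, the sum over spanning trees directed toward $i$ of the products of their transition probabilities.

The polynomial $\tau_i$ has degree $n-1$ and contains no variable from row $i$. Hence $\tau_1,\dots,\tau_n$ have no nonconstant common factor. The identities $h_i\tau_j=h_j\tau_i$ then imply $h_i=m\tau_i$ for a single polynomial $m\ne0$.

Fix $v\ne1$ and set all off-diagonal entries of column $v$ to zero. The chain never enters $v$, so $h_1$ no longer depends on row $v$. But $h_1=m\tau_1$ vanishes when the off-diagonal entries of row $v$ vanish. Thus $h_1$ is now identically zero, while $\tau_1$ still contains the term $\prod_{i\ne1}p_{i1}$. It follows that $m$ vanishes under this substitution.

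Every monomial of $m$ therefore contains a variable from each of the $n-1$ columns $v\ne1$. This gives $L\ge\deg h_1\ge2n-2$.\qed

\subsection*{C.2 Two algebraic lemmas}

Put $r=\lceil\log_2(L+1)\rceil$, so that $2^r>L$, and assume $n\ge L+2r+4$.

\begin{lemma}\label{lem:even}
Let $\xi=(\xi_v)$ consist of at least $2r+3$ real variables. Let $R_v(\xi)$ be polynomials of degree at most $2L$ that are even in each variable. If $\sum_v\xi_vR_v(\xi)=0$ whenever $\sum_v\xi_v=1$, then $R_v(0)=0$ for all $v$.
\end{lemma}

\begin{proof}
Let $B$ be a set of at most $r+1$ indices. We first show that
\begin{equation}
\sum_{v\in B}\xi_v\in\{0,1\}\quad\Longrightarrow\quad\sum_{v\in B}\xi_vR_v(\xi)=0,\label{eq:subset}
\end{equation}
for all values of the other variables. Fix the variables in $B$. Suppose first that the others are chosen so that the total sum is one. Then one of the two groups of variables sums to zero. Reversing all signs in that group preserves the total sum and every $R_v$. Adding and subtracting the two resulting identities shows that the sum over $B$ vanishes.

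As a polynomial in the other variables, this sum therefore vanishes on a hyperplane. By evenness it vanishes on all coordinate reflections of that hyperplane. There are at least $r+2$ other variables, so these include at least $2^{r+1}>2L$ distinct hyperplanes. The polynomial has degree at most $2L$, so it is zero. This proves Eq.~(\ref{eq:subset}).

Label any $r+1$ indices as $0,\dots,r$. Put $\eta_0=1$ and $\eta_j=2^{j-1}$ for $1\le j\le r$, and let the other coordinates of $\eta$ be zero. Then $\eta_j=\sum_{i<j}\eta_i$ for $1\le j\le r$. Apply Eq.~(\ref{eq:subset}) with $B=\{0,\dots,j\}$ to the vector $t\eta$ with coordinate $j$ negated. This gives
\[
\eta_jR_j(t\eta)=\sum_{i<j}\eta_iR_i(t\eta).
\]
By induction, $R_0(t\eta),\dots,R_r(t\eta)$ all equal one even polynomial $R(t)$.

Every integer $m$ with $1\le m\le2^r$ is a sum of some of the $\eta_j$. Equation~(\ref{eq:subset}) then gives $R(1/m)=0$. So $R$ has at least $2^{r+1}>2L$ zeros and vanishes identically. In particular $R_0(0)=0$, and the index labeled 0 was arbitrary.
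\end{proof}

Let $X$ be a symmetric $n\times n$ matrix of variables. A \emph{walk monomial} of length $t$ is a product $X_{x_0x_1}\cdots X_{x_{t-1}x_t}$ with $x_0=1$. Holding steps and $t=0$ are allowed. The monomial determines the endpoint $x_t$: it is the index other than 1 that occurs an odd number of times, or 1 if there is no such index.

\begin{lemma}\label{lem:walk}
Let $F=\sum_jF_j$, where $F_j$ is a linear combination of walk monomials of length at most $L$ with endpoint $j$. Suppose $F(X)=0$ for every real symmetric $X$ with $X\one=0$. Then there are polynomials $G_i$ such that $F_j=\sum_iG_iX_{ij}$ for all $j$.
\end{lemma}

\begin{proof}
Call a set $A$ of bins admissible if $1\in A$ and $|A|\le L+1$. Write $F|_A$ for the result of setting to zero all variables with an index outside $A$.

Take an arbitrary symmetric block $X_{AA}$, with row sums $\beta_i$ and total sum $\beta$. Introduce variables $\xi_v$ for $v\notin A$; there are at least $2r+3$ of them. Extend the block by
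\[
X_{iv}=-\beta_i\xi_v,\qquad X_{vv'}=\beta\,\xi_v\xi_{v'}\qquad(i\in A,\ v,v'\notin A).
\]
Then $X\one=0$ whenever $\sum_v\xi_v=1$. A walk monomial has odd degree in $\xi_v$ only if it ends at $v$, and even degree only if it does not. Hence
\[
F=O(\xi)+\sum_v\xi_vO_v(\xi),
\]
where $O$ and the $O_v$ are even in each variable and have degree at most $2L$. Lemma~\ref{lem:even}, applied to $R_v=O+O_v$, gives $O(0)=-O_v(0)$.

Fix one $v\notin A$. We have $O(0)=F|_A$. The only walks contributing to $O_v(0)$ are those that stay in $A$ until a final step to $v$. Thus $O_v(0)=-\sum_{i\in A}G_i^A\beta_i$, where $G_i^A$ is a combination of walk monomials in $A$ of length at most $L-1$ with endpoint $i$. The block was arbitrary, so $F|_A=\sum_{i,j\in A}G_i^AX_{ij}$ as polynomials. Separating endpoints gives
\begin{equation}
F_j|_A=\sum_{i\in A}G_i^AX_{ij}\qquad(j\in A).\label{eq:local}
\end{equation}

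A generic block $X_{AA}$ is invertible, so Eq.~(\ref{eq:local}) determines the $G_i^A$ uniquely. Let $1\in A'\subset A$. Then $G_i^A|_{A'}=0$ for $i\notin A'$, and uniqueness gives $G_i^A|_{A'}=G_i^{A'}$ for $i\in A'$. The coefficient of a walk monomial in $G_i^A$ is therefore the same for all admissible $A$ containing the walk. Define $G_i$ by these coefficients.

The polynomial $F_j-\sum_iG_iX_{ij}$ is a combination of walk monomials of length at most $L$, and it restricts to zero on every admissible set. Each such walk lies in an admissible set, so the polynomial is zero.
\end{proof}

\subsection*{C.3 Indistinguishable models}

We prove Theorem~\ref{thm:short}(b). Shrink $\mathcal U$ to an open set of positive transition matrices. Let $\mathcal U_\pi$ be the subset in detailed balance with $\pi$. Regard the law $\Prob_P$ of the trajectory as a vector indexed by paths.

Suppose a statistic $\chi$ has $\E_P\chi=0$ for all $P\in\mathcal U_\pi$. Substituting $P=I+Q$ into the path probabilities gives
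\[
\E_P\chi=\sum_xc_x\,Q_{x_0x_1}\cdots Q_{x_{t-1}x_t},
\]
where the sum is over walks from bin 1 of length $t\le L$, and the $c_x$ depend only on $\chi$. Define $F(X)$ by putting $Q_{ij}=X_{ij}/\pi_i$ in this expression. It vanishes on a nonempty open subset of the space of symmetric matrices with zero row sums, and hence on the whole space. Lemma~\ref{lem:walk} applies.

Let $P'=I+Q'$ be in detailed balance with any positive $\pi'$. Put $a_i=\sqrt{\pi_i'/\pi_i}$ and $X_{ij}=\pi_i'Q_{ij}'/(a_ia_j)$. Then $X$ is symmetric, $Xa=0$, and $X_{ij}/\pi_i=a_iQ_{ij}'/a_j$. The factors $a_i/a_j$ telescope along each walk, so
\[
a_1\,\E_{P'}\chi=\sum_jF_j(X)a_j=\sum_iG_i(X)(Xa)_i=0.
\]
Every linear functional that vanishes on $\{\Prob_P:P\in\mathcal U_\pi\}$ thus vanishes on $\Prob_{P'}$. Hence $\Prob_{P'}$ lies in the linear span of that set.

Choose $P_1,\dots,P_d\in\mathcal U_\pi$ whose trajectory laws form a basis of this span. For $\pi'$ near $\pi$, the matrices $P_s'=I+\diag(\pi/\pi')(P_s-I)$ lie in $\mathcal U$ and are in detailed balance with $\pi'$. Consequently
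\[
\frac1d\sum_{s=1}^d\Prob_{P_s'}=\sum_{s=1}^d\lambda_s(\pi')\,\Prob_{P_s}
\]
for unique coefficients $\lambda_s(\pi')$. These are continuous in $\pi'$ and equal $1/d$ at $\pi'=\pi$, so they are positive for $\pi'$ near $\pi$. They sum to one because both sides have total mass one. The two sides are the required mixtures.\qed

\end{document}
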